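# COUNTING THE DEEP LOCAL MINIMA OF A SADDLE FUNCTION ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many local minima of depth at least $\epsilon$ a continuous convex-concave function can have on a polytope. The function has $q$ concave variables, which range in a convex body $Y$, and its slopes in these variables range, up to sign, in a convex body $A$. The polytope and the number of convex variables are arbitrary. It is shown that the largest count equals a packing number of $Y\times A$. As $\epsilon\to0$ it is asymptotic to $\delta_q\sqrt{|Y||A|}\,\epsilon^{-q/2}$, where $|\cdot|$ is volume and $\delta_q$ is the optimal center density of sphere packings in $\mathbb R^q$. A family of positive numbers occurs as the family of finite depths, for some $Y$ and $A$, exactly when its $q/2$-th powers are summable. For rank-two saddle functions the largest count is given in closed form. It is also determined to within one when the single concave variable is replaced by a Lipschitz quasiconcave one.

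## 1. Introduction

In this paper we will study the locally optimal solutions of

$$\text{minimize}\{f(x,y)\mid (x,y)\in D\},\tag{1.1}$$

where $D\subset\mathbb R^p\times\mathbb R^q$ is a polytope and $f$ is continuous, convex in $x$ and concave in $y$. Kuno [14] gave a global algorithm for the rank-two case, in which $f$ depends on one convex and one (quasi)concave linear form. His starting point is that such a problem has several local minima, and his example has three. We ask how many there can be, and how deep.

Even in rank two the number itself is unbounded. We therefore weigh a local minimum by its *depth*, the amount by which $f$ must rise along a feasible path before a better point can be reached [9]. Suppose that $y$ ranges in a convex body $Y$, and that at each feasible point $-f$ has a subgradient with respect to $y$ in a convex body $A$. Let $N(\epsilon)$ be the largest possible number of local minima of depth at least $\epsilon$, over all $p$, $D$ and $f$. We will identify $N(\epsilon)$ exactly with a packing number and prove that

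$$\lim_{\epsilon\to0}\epsilon^{q/2}N(\epsilon)=\delta_q\sqrt{|Y|\,|A|}.\tag{1.2}$$

Here $|\cdot|$ denotes volume, and $\delta_q$ is the largest number of centers per unit volume in a packing of $\mathbb R^q$ by unit balls. Thus $\delta_1=1/2$ and $\delta_2=1/\sqrt{12}$, while $\delta_3=1/\sqrt{32}$, $\delta_8=1/16$ and $\delta_{24}=1$ by [10, 19, 6]. Finding the constant for saddle functions in any other dimension is the same as solving the sphere packing problem there. We will also prove that the $q/2$-th powers of the finite depths are summable. If $Y$ and $A$ may be chosen freely, this is the only restriction on the depths.

Earlier counts are of two kinds. Counts that ignore depth grow with the size of the problem, exponentially so for quadratic functions on a simplex [1]. Counts that use depth come from quantitative Sard theory and persistent homology [3, 5, 20]. For functions of $n$ variables with $k$ derivatives they give bounds of order $\epsilon^{-n/k}$, without the best constant. Such a bound implies summability for exponents above $n/k$; for $n=k=2$ the critical exponent goes back to Kronrod [13]. The exponent $q/2$ also appears in Vavasis's algorithm for quadratic programs with $q$ negative eigenvalues [18]. For d.c. functions, [17, 21] relate local minima and sublevel sets to those of a smoothed or dual problem.

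The results below assume no differentiability, do not depend on $p$ or on the facets of $D$, and give the best asymptotic constants. We know of no earlier sharp count of this kind. Nor do we know an earlier proof of summability at the critical exponent in dimension three or more, even for $C^2$ functions.

In Section 2 we characterize the values and barriers that saddle functions can realize, and reduce the count to a packing problem. Section 3 gives the upper bounds. In Section 4 we construct matching problems and prove (1.2). Section 5 returns to the rank-two problems of [14].

## 2. Reduction of the Count to a Packing Problem

Let $q\ge1$, and let $Y,A\subset\mathbb R^q$ be convex bodies, i.e., compact convex sets with nonempty interior. A *problem of type* $(Y,A)$ is

$$(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}&f(x,y)\\ \text{subject to}&(x,y)\in D,\end{array}\right.$$

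where $X\subset\mathbb R^p$ is convex, $D\subset X\times Y$ is a nonempty polytope, and $f$ is a continuous function on $X\times Y$ with two properties.

(i) Convex-concave property: each $f(\cdot,y)$ is convex and each $f(x,\cdot)$ is concave.

(ii) Slope property: for each $z=(x,y)\in D$ there is $a(z)\in A$ such that

$$f(x,y')\le f(z)-a(z)^T(y'-y),\quad\forall y'\in Y.\tag{2.1}$$

If each $f(x,\cdot)$ is $L$-Lipschitz, it extends to an $L$-Lipschitz concave function on $\mathbb R^q$. Hence (ii) holds with $A$ the ball of radius $L$ about the origin.

The *barrier* $H(z,z')$ between $z,z'\in D$ is the infimum, over paths from $z$ to $z'$ in $D$, of the maximum of $f$ on the path. Clearly $H(z,z)=f(z)$ and

$$H(z,z'')\le\max\{H(z,z'),H(z',z'')\}.\tag{2.2}$$

So that a flat valley is counted only once, we order the points $z=(x,y)$ of $D$ lexicographically by $(f(z),y,x)$. We denote this order by $\prec$. Every nonempty compact subset of $D$ has a least point. The *depth* of $z$ is

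$$d(z)=\inf\{H(z,z')-f(z)\mid z'\in D,\ z'\prec z\}.$$

Exactly one point, a global minimizer, has infinite depth. Let $Z$ be the set of points of positive depth. By continuity, $Z$ consists of local minimizers and contains all strict ones. For distinct $z,z'\in Z$, the definition applied to the later point gives

$$H(z,z')\ge\max\{f(z),f(z')\}+\min\{d(z),d(z')\}.\tag{2.3}$$

For $\epsilon>0$ we define

$$N(\epsilon)=\sup\#\{z\mid d(z)\ge\epsilon\};\qquad S(\epsilon)=\sup\sum_{z\in Z}\min\{d(z),\epsilon\}^{q/2},$$

where both suprema are over all problems of type $(Y,A)$, with $p$ arbitrary.

**Lemma 2.1.** *Let $z=(x,y)$ and $z'=(x',y')$ be points of $D$ with $H=H(z,z')>\max\{f(z),f(z')\}$. Then*

$$(y-y')^T(a(z)-a(z'))\ge\left(\sqrt{H-f(z)}+\sqrt{H-f(z')}\right)^2.$$

Proof: Denote the left-hand side by $\gamma$, and let $(x_\theta,y_\theta)=(1-\theta)z+\theta z'$. Convexity in $x$ and then (2.1) give

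$$\begin{aligned}f(x_\theta,y_\theta)&\le(1-\theta)f(x,y_\theta)+\theta f(x',y_\theta)\\&\le(1-\theta)f(z)+\theta f(z')+\theta(1-\theta)\gamma.\end{aligned}\tag{2.4}$$

The segment is a feasible path, so $f(x_\theta,y_\theta)\ge H$ for some $\theta\in(0,1)$. For this $\theta$,

$$\gamma\ge\frac{H-f(z)}{\theta}+\frac{H-f(z')}{1-\theta}.$$

The assertion follows from the Cauchy–Schwarz inequality. □

This inequality turns out to be the only obstruction to high barriers. The construction below uses a quadratic function on a simplex, as in [16]. Interpolation of values and subgradients by saddle functions is characterized in [12]; here we must also control every path between the given points.

**Theorem 2.2.** *Let $v_1,\dots,v_m$ and $h_{ij}=h_{ji}$ $(i\ne j)$ be real numbers with $h_{ij}>\max\{v_i,v_j\}$, and with $h_{ik}\le\max\{h_{ij},h_{jk}\}$ for distinct $i,j,k$. The following are equivalent.*

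*(a) Some problem of type $(Y,A)$ has feasible points $z_i$ with $f(z_i)=v_i$ and $H(z_i,z_j)\ge h_{ij}$ for all $i\ne j$.*

*(b) There are pairs $(y_i,a_i)\in Y\times A$ such that, for all $i\ne j$,*

$$\gamma_{ij}:=(y_i-y_j)^T(a_i-a_j)\ge\left(\sqrt{h_{ij}-v_i}+\sqrt{h_{ij}-v_j}\right)^2.\tag{2.5}$$

*When they hold, $D$ can be taken to be a simplex whose vertices $z_i$ are strict local minimizers, and $f$ to be affine in each of $x$ and $y$.*

Proof: Lemma 2.1 shows that (a) implies (b). Given (b), let $X=\{x\in\mathbb R^m\mid x\ge0,\ \sum x_i=1\}$ and

$$f(x,y)=\sum_ix_i\left(v_i-a_i^T(y-y_i)\right);\qquad D=\Big\{(x,y)\ \Big|\ x\in X,\ y=\sum_ix_iy_i\Big\}.$$

This problem is of type $(Y,A)$, with $a(z)=\sum x_ia_i$. On $D$ we have

$$f=\sum_ix_iv_i+\sum_{i<j}x_ix_j\gamma_{ij}.\tag{2.6}$$

Let $z_i$ be the vertex with $x_i=1$. By (2.5), $\gamma_{ij}>|v_i-v_j|$. Hence the derivative $v_j-v_i+\gamma_{ij}$ along each edge leaving $z_i$ is positive, and $z_i$ is a strict local minimizer.

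Fix $k\ne l$, and put $h=h_{kl}$ and $I=\{k\}\cup\{i\ne k\mid h_{ik}<h\}$. Then $l\notin I$, and $h_{ij}\ge h$ whenever $i\in I$ and $j\notin I$. Let

$$\sigma_i=\pm\sqrt{\max\{h-v_i,0\}},$$

with the plus sign for $i\in I$ and the minus sign otherwise. We claim that $\gamma_{ij}\ge(\sigma_i-\sigma_j)^2$ for all $i\neq j$. If exactly one of $i,j$ is in $I$, this follows from (2.5). Otherwise

$$(\sigma_i-\sigma_j)^2\le|\sigma_i^2-\sigma_j^2|\le|v_i-v_j|<\gamma_{ij}.$$

Since also $v_i\ge h-\sigma_i^2$, (2.6) yields

$$f\ge h-\sum_ix_i\sigma_i^2+\sum_{i<j}x_ix_j(\sigma_i-\sigma_j)^2=h-\Big(\sum_ix_i\sigma_i\Big)^2.$$

As $\sigma_k>0>\sigma_l$, the last sum vanishes somewhere on every path from $z_k$ to $z_l$. Thus $H(z_k,z_l)\ge h$. □

For a compact set $K\subset\mathbb R^q$, let $n(K,r)$ be the largest number of points of $K$ at mutual distances at least $2r$.

**Corollary 2.3.** *$N(\epsilon)$ is the largest number of pairs $(y_i,a_i)\in Y\times A$ with*

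$$(y_i-y_j)^T(a_i-a_j)\ge4\epsilon,\quad\forall i\ne j.$$

*If $A=\lambda Y+b$ for some $\lambda>0$ and $b\in\mathbb R^q$, then $N(\epsilon)=n(\sqrt\lambda\,Y,\sqrt\epsilon)$.*

Proof: Points of depth at least $\epsilon$ give such pairs by (2.3) and Lemma 2.1. Conversely, use the construction above with $v_i=0$ and $h_{ij}=\epsilon$. By (2.6), $f$ is positive on $D$ except at the vertices. Only vertices can therefore precede a vertex, and each vertex has depth at least $\epsilon$.

Let $A=\lambda Y+b$. The points $w_i=(\sqrt\lambda\,y_i+(a_i-b)/\sqrt\lambda)/2$ lie in $\sqrt\lambda\,Y$ and satisfy $\|w_i-w_j\|^2\ge(y_i-y_j)^T(a_i-a_j)$. Conversely, given $w_i\in\sqrt\lambda\,Y$, the pairs $y_i=w_i/\sqrt\lambda$, $a_i=\sqrt\lambda\,w_i+b$ give equality. □

For example, let $Y$ and $A$ be balls of radii $R$ and $L$. Then, for every $\epsilon$, $N(\epsilon)$ is the number of unit balls that can be packed in a ball of radius $1+\sqrt{RL/\epsilon}$.

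## 3. Upper Bounds on the Depths

We write $B(w,r)$ for an open ball, $B$ for the closed unit ball, $\omega_q=|B|$ and $V=\sqrt{|Y||A|}$. A linear map $\pi:\mathbb R^q\times\mathbb R^q\to\mathbb R^q$ will be called *admissible* if

$$\|\pi(y,a)\|^2\ge y^Ta,\quad\forall y,a\in\mathbb R^q.$$

The basic example is Minty's map $(y+a)/2$ [15]. Given an admissible $\pi$, put $w(z)=\pi(y,a(z))$ for $z=(x,y)\in Z$. By (2.3) and Lemma 2.1, distinct $z,z'\in Z$ satisfy

$$\|w(z)-w(z')\|\ge\sqrt{H(z,z')-f(z)}+\sqrt{H(z,z')-f(z')}.\tag{3.1}$$

### 3.1. A volume inequality

The balls $B(w(z),\sqrt{d(z)})$ need not be disjoint, because a shallow minimum may lie inside the valley of a deep one. Their volumes can nevertheless be added with no loss in the constant.

**Lemma 3.1.** *For every admissible $\pi$, every finite $F\subset Z$ and every $\epsilon>0$,*

$$\omega_q\sum_{z\in F}\min\{d(z),\epsilon\}^{q/2}\le\Big|\bigcup_{z\in F}B(w(z),\sqrt\epsilon)\Big|.$$

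Proof: By (2.2), the relation $H(z,z')<h$ is an equivalence on $\{z\in F\mid f(z)<h\}$. Call its classes *$h$-clusters*. For any set $C\subset F$ on which $f<h$, let

$$U(C,h)=\bigcup_{z\in C}B\left(w(z),\sqrt{h-f(z)}\right).$$

By (3.1), these sets are disjoint for distinct $h$-clusters. We first show, by induction on $\#C$, that every $h$-cluster $C$ satisfies

$$|U(C,h)|\ge\omega_q\sum_{z\in C}\min\{d(z),h-f(z)\}^{q/2}.\tag{3.2}$$

This is clear if $\#C=1$. Otherwise let $h_0<h$ be the largest barrier between two points of $C$. By (2.3), $f<h_0$ on $C$. Thus $C$ is a union of at least two $h_0$-clusters. Adding their inequalities gives (3.2) for the set $C$ with $h_0$ in place of $h$.

Let $z_1$ be the least point of $C$, and put $r=\sqrt{h-f(z_1)}$ and $r_0=\sqrt{h_0-f(z_1)}$. Every other $z\in C$ has $d(z)\le h_0-f(z)$. So when $h_0$ is raised to $h$, only the term of $z_1$ can change, and the right-hand side grows by at most $\omega_q(r^q-r_0^q)$.

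On the left-hand side, $\sqrt{h-v}-\sqrt{h_0-v}$ increases with $v$, so every radius grows by at least $r-r_0$. Hence

$$U(C,h)\supset U(C,h_0)+(r-r_0)B.$$

Write $|U(C,h_0)|=\omega_q\rho^q$, and note that $\rho\ge r_0$. The Brunn–Minkowski inequality and the convexity of $t^q$ give

$$|U(C,h)|-|U(C,h_0)|\ge\omega_q\left((\rho+r-r_0)^q-\rho^q\right)\ge\omega_q(r^q-r_0^q).$$

This proves (3.2).

For $z\in F$ let $h_z=f(z)+\min\{d(z),\epsilon\}$, and let $C_z$ be the $h_z$-cluster of $z$. By the definition of depth, $z$ is the least point of $C_z$. Consequently all radii in $U(C_z,h_z)$ are at most $\sqrt\epsilon$. Moreover $d(z')<h_z-f(z')$ for $z'\in C_z\setminus\{z\}$. Therefore (3.2) implies

$$|U(C_z,h_z)|\ge\omega_q\sum_{z'\in C_z}\min\{d(z'),\epsilon\}^{q/2}.\tag{3.3}$$

Scan $F$ in order of nonincreasing $h_z$, and select $z$ unless it lies in the cluster of a point selected earlier. The selected clusters cover $F$. If $z'$ is selected after $z$, then $C_{z'}$ lies in an $h_z$-cluster other than $C_z$, so $U(C_{z'},h_{z'})$ is disjoint from $U(C_z,h_z)$. Summing (3.3) over the selected points proves the lemma. □

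**Theorem 3.2.** *For every admissible $\pi$ and every $\epsilon>0$,*

$$\epsilon^{q/2}N(\epsilon)\le S(\epsilon)\le|\pi(Y\times A)+\sqrt\epsilon B|\,/\,\omega_q.\tag{3.4}$$

*If $Y$ and $A$ are contained in balls of radii $R$ and $L$, then $S(\epsilon)\le(\sqrt{RL}+\sqrt\epsilon)^q$, and every problem of type $(Y,A)$ satisfies*

$$\sum_{z\in Z,\ d(z)<\infty}d(z)^{q/2}\le(2^q-1)(RL)^{q/2}.\tag{3.5}$$

Proof: Lemma 3.1 gives (3.4). The admissible map $\pi(y,a)=(\sqrt{L/R}\,y+\sqrt{R/L}\,a)/2$ sends $Y\times A$ into a ball of radius $\sqrt{RL}$, which gives the second bound.

If $0<d(z)<\infty$, Lemma 2.1 applied to $z$ and any predecessor gives $4d(z)\le4RL$. Now take $\epsilon=RL$ and subtract the term of the point of infinite depth. □

In particular, a fixed problem has only $o(\epsilon^{-q/2})$ points of depth at least $\epsilon$. The problems that attain (1.2) must vary with $\epsilon$.

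### 3.2. Covering a monotone set

For general $Y$ and $A$ a single map $\pi$ does not give the best constant, so we choose it locally. A set $\Gamma\subset Y\times A$ is *monotone* if $(y-y')^T(a-a')\ge0$ for any two of its points. The determinant estimate in the next proof is the one behind the volume-maximizing property of optimal transport maps, due to Kim, McCann and Warren [11].

**Lemma 3.3.** *Let $\Gamma\subset Y\times A$ be nonempty, compact and monotone, and let $\eta>0$. There are finitely many compact sets $\Gamma_j$ covering $\Gamma$, and admissible maps $\pi_j$, such that*

$$\sum_j|\pi_j(\Gamma_j)|\le V+\eta.$$

Proof: Use the coordinates $s=(y+a)/2$ and $u=(y-a)/2$, in which $y^Ta=\|s\|^2-\|u\|^2$. Monotonicity says that $\Gamma$ is the graph $u=g(s)$ of a 1-Lipschitz map over a compact set $W$. By Kirszbraun's theorem, extend $g$ to a 1-Lipschitz map on $\mathbb R^q$. It is differentiable almost everywhere.

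Fix $\theta\in(0,1)$. At a point $s_0$ of differentiability put

$$J=\theta g'(s_0);\qquad M=I-J^TJ;\qquad\mu(s_0)=\sqrt{\det M}.$$

The matrix $M$ is positive definite. Define $\pi_{s_0}(s,u)=M^{-1/2}(s-J^Tu)$. Any $(s,u)$ equals $(\xi,J\xi)+(J^T\zeta,\zeta)$, where $\xi=M^{-1}(s-J^Tu)$ and $\zeta=u-J\xi$. Then

$$\|s\|^2-\|u\|^2=\xi^TM\xi+\|J^T\zeta\|^2-\|\zeta\|^2\le\xi^TM\xi=\|\pi_{s_0}(s,u)\|^2,$$

so $\pi_{s_0}$ is admissible. The derivative of $s\mapsto\pi_{s_0}(s,g(s))$ at $s_0$ is $M^{-1/2}(I-J^TJ/\theta)$. Since $0\preceq I-J^TJ/\theta\preceq M$, its determinant lies in $[0,\mu(s_0)]$.

Next, $(I+J)^T(I-J)$ is the sum of $M$ and a skew-symmetric matrix, so its determinant is at least $\det M$. Thus

$$\mu^2\le\det(I+J)\det(I-J).$$

The Lipschitz maps $s\mapsto s\pm\theta g(s)$ are injective and have positive Jacobians $\det(I\pm J)$. They send $W$ to within distance $(1-\theta)\max_W\|g\|$ of $Y$ and $A$ respectively. Given $\tau>0$, the area formula and the Cauchy–Schwarz inequality therefore show that

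$$\int_W\mu\le V+\tau$$

for $\theta$ close enough to one. Fix such a $\theta$.

Almost every $s_0\in W$ is both a point of differentiability of $g$ and a Lebesgue point of $\mu1_W$. For all sufficiently small closed balls $Q$ centered at such a point,

$$|\{\pi_{s_0}(s,g(s))\mid s\in Q\}|\le\int_{Q\cap W}\mu+\tau|Q|.$$

By Vitali's covering theorem, choose finitely many disjoint balls $Q_1,\dots,Q_m$ of this kind, of radius at most one, such that $W_0=W\setminus\bigcup_j\operatorname{int}Q_j$ has volume at most $\tau$. For $j\ge1$ let $\Gamma_j$ be the graph of $g$ over $Q_j$, and let $\pi_j$ be the map attached to its center. Let $\Gamma_0$ be the graph over $W_0$, with $\pi_0(s,u)=s$. Then

$$\sum_j|\pi_j(\Gamma_j)|\le V+\tau(2+|W+B|),$$

which is at most $V+\eta$ for small $\tau$. □

Recall that $r^qn(K,r)\to\delta_q|K|$ as $r\to0$ when $K$ is a cube; this is one definition of $\delta_q$. Approximation by finite unions of cubes gives the same limit for every convex body. It also gives

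$$\limsup_{r\to0}r^qn(K,r)\le\delta_q|K|\quad\text{for every compact }K.\tag{3.6}$$

**Lemma 3.4.** *As $\epsilon\to0$, $\limsup\epsilon^{q/2}N(\epsilon)\le\delta_qV$ and $\limsup S(\epsilon)\le V/\omega_q$.*

Proof: For either assertion take $\epsilon_k\to0$, a sequence of problems, and nonempty finite sets $F_k$ of their points of positive depth that realize the upper limit. For the first assertion, $F_k$ consists of points of depth at least $\epsilon_k$.

The sets $\{(y,a(z))\mid z=(x,y)\in F_k\}$ are monotone by Lemma 2.1. Along a subsequence they converge in the Hausdorff metric to a compact monotone set $\Gamma\subset Y\times A$. Apply Lemma 3.3, and fix $\rho>0$. For large $k$ we can partition $F_k$ into parts $F_{kj}$ such that $\pi_j$ sends the pairs of $F_{kj}$ into $K_j=\pi_j(\Gamma_j)+\rho B$.

For the first assertion, (2.3) and (3.1) give $\#F_k\le\sum_jn(K_j,\sqrt{\epsilon_k})$. By (3.6), the upper limit is at most $\delta_q\sum_j|K_j|$. For the second, Lemma 3.1 applied to each part gives

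$$\omega_q\sum_{z\in F_k}\min\{d(z),\epsilon_k\}^{q/2}\le\sum_j|K_j+\sqrt{\epsilon_k}B|\longrightarrow\sum_j|K_j|.$$

In both cases let $\rho\to0$ and then $\eta\to0$. □

## 4. Construction of Extremal Problems

The problems of Theorem 2.2 use one convex variable for each local minimum. We now show that a single convex variable suffices asymptotically. The construction combines the liftings that produce Delaunay and Voronoi diagrams [7]. Passing to a locally constant quadratic form follows the practice of polytopal approximation, where covering densities arise instead [8].

For a differentiable convex function $\psi$ on $\operatorname{int}Y$, let

$$\beta(t,t')=\psi(t)-\psi(t')-\nabla\psi(t')^T(t-t').$$

**Lemma 4.1.** *Suppose $\nabla\psi$ takes values in $A$. Let $E_1,\dots,E_m\subset\operatorname{int}Y$ be disjoint open sets, and let $t_i\in E_i$ and $e_i>0$ satisfy*

$$\min\{\beta(t,t_i),\beta(t_i,t)\}\ge e_i/2,\quad\forall t\in\operatorname{int}Y\setminus E_i.\tag{4.1}$$

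*Then some problem of type $(Y,A)$, with $p=1$ and $f$ piecewise linear, has $m$ distinct points of depths at least $e_1,\dots,e_m$ respectively.*

Proof: Let $D$ be the convex hull of the points $z_i=(\psi(t_i)-e_i/2,\ t_i)$, and let

$$f(x,y)=x-\max_i\left\{\psi(t_i)+\nabla\psi(t_i)^T(y-t_i)+e_i/2\right\}.$$

This problem is of type $(Y,A)$, and $f(z_i)\le-e_i$. At a convex combination $(x,y)=\sum\theta_iz_i$, adding and subtracting $\psi(y)$ gives

$$f(x,y)=\sum_i\theta_i\left(\beta(t_i,y)-e_i/2\right)+\min_i\left(\beta(y,t_i)-e_i/2\right).$$

By (4.1), $f\ge0$ unless $y\in\bigcup E_i$. Hence the relatively open sets $G_i=\{(x,y)\in D\mid f(x,y)<0,\ y\in E_i\}$ partition $\{z\in D\mid f(z)<0\}$.

It follows that $\{z\in G_i\mid f(z)\le-e_i\}$ is compact, and it contains $z_i$. Every predecessor of its least point lies outside $G_i$, and every path leaving $G_i$ reaches the level zero. That least point therefore has depth at least $e_i$. □

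We use the following consequence of the theorems of Brenier [2] and Caffarelli [4], applied to the uniform distributions on $Y$ and $A$. *For convex bodies $Y,A\subset\mathbb R^q$ there is a convex function $\psi\in C^2(\operatorname{int}Y)$ such that*

$$\nabla\psi(t)\in A,\quad\det\nabla^2\psi(t)=|A|/|Y|,\qquad\forall t\in\operatorname{int}Y.\tag{4.2}$$

**Theorem 4.2.** *For all convex bodies $Y,A\subset\mathbb R^q$,*

$$\lim_{\epsilon\to0}\epsilon^{q/2}N(\epsilon)=\delta_q\sqrt{|Y||A|};\qquad\lim_{\epsilon\to0}S(\epsilon)=\frac{\sqrt{|Y||A|}}{\omega_q}.$$

*Both limits are unchanged if only problems with $p=1$ and piecewise linear $f$ are allowed.*

Proof: Lemma 3.4 gives the upper bounds. Take $\psi$ as in (4.2), and fix $\eta\in(0,1)$. Its Hessian is continuous and positive definite. We can therefore choose finitely many disjoint open cubes $Q_j\subset\operatorname{int}Y$, with centers $c_j$ and total volume at least $(1-\eta)|Y|$, such that

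$$\nabla^2\psi\succeq T_j^2\ \text{ on }Q_j,\quad\text{where }T_j=\left((1-\eta)\nabla^2\psi(c_j)\right)^{1/2}.$$

By (4.2),

$$\sum_j|T_jQ_j|\ge(1-\eta)^{1+q/2}\,V.\tag{4.3}$$

Suppose that $B(T_jt_i,\sqrt{e_i})\subset T_jQ_j$, and let $E_i\subset Q_j$ be the preimage of this ball under $T_j$. We check (4.1). Any $t\in\operatorname{int}Y\setminus E_i$ can be written as $t=t_i+\ell v$, with $\ell\ge1$ and $\|T_jv\|^2=e_i$. The function $k(u)=v^T\nabla^2\psi(t_i+uv)v$ is nonnegative on $[0,\ell]$ and at least $e_i$ on $[0,1)$. Hence

$$\beta(t,t_i)=\int_0^\ell(\ell-u)k(u)\,du\ge\frac{e_i}2;\qquad\beta(t_i,t)=\int_0^\ell u\,k(u)\,du\ge\frac{e_i}2.$$

Thus we may pack finitely many balls in each $T_jQ_j$ in any way. Lemma 4.1 then gives one problem in which every ball of radius $r$ accounts for its own point of depth at least $r^2$.

With balls of radius $\sqrt\epsilon$, the set $T_jQ_j$ holds $(\delta_q|T_jQ_j|-o(1))\epsilon^{-q/2}$ of them. With balls of arbitrary radii at most $\sqrt\epsilon$, Vitali's theorem lets us fill all but an arbitrarily small part of its volume. Using (4.3) and letting $\eta\to0$ gives both lower bounds. □

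These results also apply to weakly convex functions. Let $Y$ be a polytope, and let $\varphi$ be continuous on $Y$ with $\varphi+\|\cdot\|^2$ convex. Minimizing $\varphi$ on $Y$ is the problem of type $(Y,Y)$ given by

$$f(x,y)=\varphi(x)+\|x\|^2-x^Ty;\qquad D=\{(t,t)\mid t\in Y\}.\tag{4.4}$$

So (3.4) gives $\omega_q\sum\min\{d,\epsilon\}^{q/2}\le|Y+\sqrt\epsilon B|$ for the depths of $\varphi$. After scaling, this covers every function with a Lipschitz gradient. The same representation yields a converse to (3.5).

**Theorem 4.3.** *A finite or countable family of positive numbers $d_1,d_2,\dots$ is the family of all finite positive depths of some problem with $q$ concave variables, of some type $(Y,A)$, if and only if $\sum d_i^{q/2}<\infty$.*

Proof: Necessity is (3.5). For sufficiency, add a positive number $d_0$ larger than all the $d_i$. For each $i\ge0$ take a cube whose side is a power of two in $[3\sqrt{d_i},6\sqrt{d_i})$. These cubes have finite total volume. Placing them as dyadic cubes in order of decreasing size, we can pack them in one cube $Y$. Let $t_i$ be their centers, and put

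$$\varphi(t)=-\sum_{i\ge0}\max\left\{\sqrt{d_i}-\|t-t_i\|,\,0\right\}^2.$$

Add $\|t\|^2$ to a partial sum of this series. On each of its balls $B(t_i,\sqrt{d_i})$ the result is $2\sqrt{d_i}\|t-t_i\|$ plus an affine function. It equals $\|t\|^2$ outside these balls and is $C^1$ across their boundaries, so it is convex. The series converges uniformly, and hence (4.4) applies.

We have $\varphi\le0$ everywhere, $\varphi=0$ outside the disjoint balls, and $\varphi(t_i)=-d_i$. Thus $t_0$ has infinite depth and $t_i$ has depth $d_i$ for $i\ge1$. The remaining points of the balls are not local minimizers. Points with $\varphi=0$ reach $t_0$ without any rise, so they have depth zero. □

## 5. Exact Counts for Rank-Two Problems

The objective function in [14] has the form $g(c_1^T\xi,c_2^T\xi)$, where $\xi\in\mathbb R^n$ and $c_1,c_2$ are linearly independent. Take $y=c_2^T\xi$ as one coordinate and $c_1^T\xi$ as another. When $g$ is concave in its second argument, we obtain (P) with $q=1$. Here $Y$ and $A$ are intervals, and no limit is needed.

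**Theorem 5.1.** *Let $q=1$. Positive numbers $d_1,\dots,d_m$ are all the finite positive depths of some problem of type $(Y,A)$ if and only if*

$$\sum_{i=1}^m\sqrt{d_i}\le\tfrac12\sqrt{|Y||A|}.\tag{5.1}$$

*The problem can be taken to have rank two, i.e., $p=1$. Moreover*

$$N(\epsilon)=1+\left\lfloor\tfrac12\sqrt{|Y||A|/\epsilon}\right\rfloor,$$

*and this number is attained in rank two.*

Proof: Necessity is (3.5) with $R=|Y|/2$ and $L=|A|/2$.

For sufficiency, let $\psi$ be a convex quadratic function whose derivative maps $Y$ onto $A$, so that $\psi''=\kappa=|A|/|Y|$. Put $t_0=\min Y$ and $t_i=t_{i-1}+2\sqrt{d_i/\kappa}$. By (5.1), all $t_i$ lie in $Y$. Let $D$ be the convex hull of the points $z_i=(\psi(t_i),t_i)$, and let

$$f(x,y)=x-\max_i\{\psi(t_i)+\psi'(t_i)(y-t_i)\}.$$

For fixed $y\in[t_{i-1},t_i]$, the least feasible value of $f$ is attained on the edge $z_{i-1}z_i$. Along this edge $f$ rises linearly from zero to $\kappa(t_i-t_{i-1})^2/4=d_i$ at the midpoint, and returns linearly to zero. The local minimizers are therefore $z_0\prec z_1\prec\dots\prec z_m$, and $d(z_i)=d_i$ for $i\ge1$.

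The formula for $N(\epsilon)$ follows from (3.5) and this construction with all $d_i=\epsilon$. □

The class in [14] also allows $f$ to be merely quasiconcave in $y$. This changes the order of the count.

**Theorem 5.2.** *Let $q=1$ and $L>0$. Replace (i) and (ii) by the assumption that $f$ is convex in $x$, and quasiconcave and $L$-Lipschitz in $y$. The largest possible number $N'(\epsilon)$ of points of depth at least $\epsilon$ satisfies*

$$\left\lfloor\frac{L|Y|}{4\epsilon}+1\right\rfloor\le N'(\epsilon)\le\left\lfloor\frac{L|Y|}{4\epsilon}+\frac32\right\rfloor.$$

*The lower bound is attained by a rank-two problem.*

Proof: Let $z=(x,y)\in D$. By quasiconcavity, $f(x,\cdot)\le f(z)$ on at least one side of $y$. Call $z$ *rising* if this holds to the left of $y$, and *falling* otherwise.

Let $z=(x,y)$ and $z'=(x',y')$ be distinct points of depth at least $\epsilon$, with $y\le y'$. Let $\nu\in\{0,1,2\}$ count how many of the two statements "$z$ is rising" and "$z'$ is falling" are true. The Lipschitz condition gives (2.4) with $\gamma=\nu L(y'-y)$. By (2.3) and the rest of the proof of Lemma 2.1,

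$$\nu L(y'-y)\ge4\epsilon.$$

Hence the $y$-coordinates of such points are distinct, and no falling point lies to the left of a rising one. Consecutive coordinates differ by at least $4\epsilon/L$, except for at most one pair, which differs by at least $2\epsilon/L$. If there are $m\ge2$ points, then $(m-3/2)\,4\epsilon/L\le|Y|$. This is the upper bound.

For the lower bound, translate $Y$ so that $\min Y=0$. Let $D=\{(t,t)\mid t\in Y\}$ and

$$f(x,y)=\frac L2\left(\operatorname{dist}\left(y,\tfrac{4\epsilon}L\mathbb Z\right)+y-x\right).$$

This function is affine in $x$, and nondecreasing and $L$-Lipschitz in $y$. On $D$ it is nonnegative and has $\lfloor L|Y|/(4\epsilon)+1\rfloor$ zeros, which are separated by peaks of height $\epsilon$. □

Thus, among rank-two functions that are $L$-Lipschitz in $y$, the largest number of local minima of depth at least $\epsilon$ is $\sqrt{L|Y|/(2\epsilon)}+O(1)$ in the concave case and $L|Y|/(4\epsilon)+O(1)$ in the quasiconcave case. We have not treated quasiconcavity for $q\ge2$.
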